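# The Additive Price of Sparsity in Online p-norm Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In p-norm Multi Kernel Learning, moving $p$ towards 1 favors sparse combinations of the $F$ kernels. The usual online guarantees charge for this multiplicatively. If a sequence with normalized features is separated with margin 1 by a hyperplane $u$ with $F^{2/q}\|u\|_{2,p}^2\le n$, where $1/p+1/q=1$, the group-norm Perceptron makes at most $(q-1)n$ mistakes. We ask what the best learner has to pay.

We show that the price is additive, and we compute it. For two classes, infinite-dimensional feature spaces, and fixed $F$ and $1<p<2$, the optimal deterministic mistake bound on such sequences is
$$\big\lfloor\, n+(F-1)\ln(q-1)+o(1)\,\big\rfloor\qquad (n\to\infty).$$
In the same setting, uniformly over $F\ge2$, $n\ge1$ and $p\in[1,2]$, it is $n+(F-1)\ln\min\{q-1,n\}+O(F\ln F)$. The upper bounds hold for any finite number of classes.

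## 1. Introduction

Orabona, Jie and Caputo [15, 16] proposed to regularize Multi Kernel Learning (MKL) with a $(2,p)$ group norm. At $p=2$ this amounts to averaging the kernels, and at $p=1$ it is the classical sparse formulation. Their solver, OBSCURE, begins with an online stage of Perceptron type. Their bound on its number of updates is proportional to $q\,F^{2/q}\|u\|_{2,p}^2$.

This bound has two parts. The quantity $n=F^{2/q}\|u\|_{2,p}^2$ measures the difficulty of the data, and it can decrease when informative kernels are added. The factor $q$ comes from the strong convexity of the regularizer, and it diverges as the formulation becomes sparse. It is natural to ask how much of this second part belongs to the learning problem, and how much to the algorithm.

We answer this question for separable sequences and infinite-dimensional feature spaces. For two classes, fixed $F$ and $1<p<2$, and large $n$, the optimal learner makes $n$ mistakes, as it would with a single kernel, plus $\ln(q-1)$ mistakes for each additional kernel. The upper and lower bounds agree up to rounding and a vanishing term. For instance, one experiment in [15] uses $F=39$ and $p=1.01$. There the factor $q-1=100$ corresponds, asymptotically, to an additive term of about 175 mistakes.

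### 1.1. Multiple Kernels and Mistake Bounds

With one kernel, the Perceptron makes at most $n$ mistakes [14], and orthogonal examples show that this is optimal. The p-norm Perceptron [4, 5] and its group-norm versions [7, 8, 15] have bounds of the form $(q-1)n$. By retuning the exponent, the factor can be kept at $O(\ln F)$. Lower bounds built from orthogonal examples leave this factor open; see for example [9]. Another line of work combines one Perceptron per kernel and competes with the best single kernel [6], which may fail to separate data that a combination separates.

In the batch setting both kinds of dependence are known. Srebro and Ben-David [17] prove generalization bounds in which, up to logarithms, $F$ is added to the margin term. Cortes et al. [2] prove bounds in which $\ln F$ multiplies it. Online, a bound of order $n+F$ follows from standard tools, by running Weighted Majority [12] over Perceptrons on a grid of $2^{O(F)}$ kernel weights. That argument loses a constant factor on $n$, so it cannot detect the effect of $p$. To our knowledge, the additive term had not been determined.

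Our proofs use several known ideas. The algorithm aggregates over kernel weights in the manner of Vovk [19]. It measures progress by the growth of the smallest norm of a separator, as in Li and Long [11]. The Dirichlet(1/2) prior comes from universal coding and portfolio selection [3, 10], and we use the shrinking argument of [1]. The lower bound uses a running-mean recursion from minimax Gaussian density estimation [18]. The main work is to embed $F-1$ such estimation games in a classification problem with asymptotically no loss of margin, and to find priors that match.

Section 2 defines the problem. Section 3 gives the algorithm and the main theorems, and Section 4 describes the adversary. The proofs are in the appendix.

## 2. Online p-norm Multi Kernel Learning

### 2.1. Definitions

**Notations.** There are $F\ge2$ kernels, and we write $d=F-1$. The exponents satisfy $p\in[1,2]$ and $1/p+1/q=1$, with $q=\infty$ for $p=1$. For $p>1$ we have $(p-1)(q-1)=1$. We denote by $\Delta$ the probability simplex in $\mathbb R^F$, and we set $|x|_+=\max(x,0)$.

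**Group norms.** The $j$-th kernel has feature space $\mathcal H_j$, an infinite-dimensional real Hilbert space. For a hyperplane $w=[w^1,\dots,w^F]$, the norm $\|w\|_{2,p}$ is the $p$-norm of $(\|w^1\|,\dots,\|w^F\|)$. For $\theta\in\Delta$ with positive entries, let
$$\|w\|_\theta^2=\sum_j \|w^j\|^2/\theta_j .$$
This is the regularizer of an SVM whose kernel combines the $F$ kernels with weights $\theta$.

**Protocol.** Let $\mathbb Y$ be a finite set of classes. In round $t$ the learner sees vectors $\phi_t^j(y)\in\mathcal H_j$, for all $j$ and $y\in\mathbb Y$, normalized so that
$$\|\phi_t^j(y)-\phi_t^j(y')\|\le1 . \tag{1}$$
It predicts a class and then receives the label $y_t$. With two classes $\pm1$, an example is described by the single vector $z_t=\phi_t(1)-\phi_t(-1)$.

**Loss.** We use the multiclass hinge loss
$$\ell_t(w)=\max_{y\ne y_t}\big|1-w\cdot(\phi_t(y_t)-\phi_t(y))\big|_+ .$$
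A hyperplane *separates* a set of examples if its loss on each of them is zero.

### 2.2. The optimal mistake bound

A sequence is *$(p,n)$-separable* if it is separated by some $u$ with
$$F^{2/q}\|u\|_{2,p}^2\le n .$$
By Hölder's inequality this implies $\|u\|_{2,1}^2\le n$. If the bound in (1) is $X$ instead of 1, rescaling replaces $n$ by $X^2n$.

Let $M^*(F,p,n)$ be the smallest worst-case number of mistakes of a deterministic learner on two-class $(p,n)$-separable sequences. The learner may know $F$, $p$ and $n$. For $p=2$ the problem is that of the average kernel, and $M^*(F,2,n)=\lfloor n\rfloor$. The class of sequences grows as $p$ decreases, so $M^*-n$ measures the price of allowing sparser separators.

## 3. The Algorithm

For a set $S$ of labeled examples, let
$$J_S(\theta)=\min\{\|w\|_\theta^2:\ w\text{ separates }S\},$$
with value $+\infty$ if there is no separator. Given a prior $\mu$ on the interior of $\Delta$, define
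$$Z(S)=\mathbb E_{\theta\sim\mu}\,e^{-J_S(\theta)/2}.$$
The algorithm predicts the label that keeps $Z$ largest.

> **Algorithm 1** Aggregation over kernel weights
>
> 1. **Input:** prior $\mu$. **Initialize:** $S=\emptyset$.
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp; Receive $\phi_t$ and predict $\hat y_t\in\arg\max_y Z(S\cup\{(\phi_t,y)\})$.
> 4. &emsp; Receive $y_t$. **If** $y_t\neq\hat y_t$, add $(\phi_t,y_t)$ to $S$.
> 5. **end for**

With a suitable prior, this rule is optimal up to rounding and a vanishing term.

**Theorem 1.** *Fix $F\ge2$ and $1<p<2$. There is a constant $C$, depending on $F$ and $p$, such that for all sufficiently large $n$,*
$$\big\lfloor n+d\ln(q-1)-Cn^{-1/5}\big\rfloor\ \le\ M^*(F,p,n)\ \le\ n+d\ln(q-1)+Cn^{-1/5}.$$
*Algorithm 1, with a prior depending on $F,p,n$, satisfies the upper bound for any finite number of classes.*

The additive term diverges as $p\to1$. The next theorem is uniform in all parameters and shows where the divergence stops.

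**Theorem 2.** *There is an absolute constant $C$ such that, for all $F\ge2$, $p\in[1,2]$ and $n\ge1$,*
$$-CF\ln F\ \le\ M^*(F,p,n)-n-d\ln\min\{q-1,\,n\}\ \le\ 9d .$$
*Algorithm 1, with a prior depending on $F,p,n$, satisfies the upper bound for any finite number of classes.*

In particular, for sparse MKL with fixed $F$ we have $M^*(F,1,n)=n+(F-1)\ln n+O(1)$.

### 3.1. From mistakes to an integral

For $b\in\mathbb R_+^F$, define
$$\Psi_\mu(b)=-2\ln\mathbb E_{\theta\sim\mu}\exp\Big(-\frac12\sum_j\frac{b_j^2}{\theta_j}\Big).$$

**Lemma 1.** *If $u$ separates the sequence and $b_j=\|u^j\|$, then Algorithm 1 makes at most $\Psi_\mu(b)$ mistakes.*

The minimum of $\sum_j b_j^2/\theta_j$ over $\Delta$ is $\|u\|_{2,1}^2$. The rest of $\Psi_\mu$ is the cost of not knowing the minimizer.

### 3.2. Choice of the prior

For one prior, this cost does not depend on how $u$ is spread over the kernels.

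**Lemma 2.** *Let $\mu_0$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $G(B)=\mathbb E\,e^{-B\|g\|}$. For every $b\in\mathbb R_+^F$ with $\sum_jb_j=B$,*
$$\Psi_{\mu_0}(b)=B^2-2\ln G(B)\ \le\ B^2+2d\ln\big(1+B/\sqrt d\big)+d. \tag{2}$$

So with $\mu_0$ the algorithm has no parameters, and it obeys (2) with $B=\|u\|_{2,1}$ for every separator $u$.

For $p>1$ we can do better. A separator with unbalanced block norms has $\|u\|_{2,1}^2$ well below $n$, and this slack pays for a smaller prior mass. The prior should therefore concentrate near the uniform weights. For Theorem 1 the right choice is essentially a Gaussian of variance $(q-2)/n$. The integrand in $\Psi_\mu$ has variance $1/n$, so each of the $d$ directions costs $\ln(1+(q-2))$.

**Computation.** Evaluating $J_S(\theta)$ is one hard-margin SVM problem on the stored examples. The function $J_S$ is convex, because $\|w\|_\theta^2$ is jointly convex in $(w,\theta)$. The prior used for Theorem 1 is a mixture of two log-concave densities. Each score is then a sum of two log-concave integrals, which can be approximated by the randomized methods of [13]. The priors used for Theorem 2 are not log-concave, and we make no claim about their running time.

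## 4. Lower Bounds

The adversary always gives the label opposite to the prediction. Its task is to keep the norm of a separator small.

Its basic move is a *filler*: the same fresh unit vector $e$ is shown in all $F$ blocks. Suppose the current separator has $\|u^j\|=\theta_j\sqrt t$, with $\theta\in\Delta$, and the label is $y$. Adding $y\theta_je$ to each $u^j$ separates the new example, preserves $\theta$, and increases $t=\|u\|_{2,1}^2$ by exactly 1. With uniform $\theta$, fillers force $\lfloor n\rfloor$ mistakes.

Fillers constrain only the sum of the contributions of the blocks, and leave $d$ degrees of freedom. The adversary exploits each of them through $K$ weak *probes*, each centered according to the earlier answers. The $K$ probes cost slightly less than $K$ fillers, and the saving is a harmonic sum.

**Lemma 3.** *For every $\kappa_0\in(0,1)$ there is a constant $C$ with the following property. Let $p\in[1,2)$, $t\ge0$, and $\theta\in\Delta$ with all $\theta_j\ge1/(2F)$. Let $K\ge2F$ and $m\ge CF^2K$ be integers such that*
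$$\kappa:=\frac{(2-p)\,m}{t+m}\le\kappa_0 .$$
*Suppose the two-class examples shown so far are separated by $u$ with $\|u^j\|=\theta_j\sqrt t$. Then the adversary can force $m+dK$ further mistakes, after which all examples are separated by some $u'$ with $\|u'^j\|=\theta_j\sqrt{V_j}$, where*
$$V_j=t+m+O\big(F\sqrt{Km}\big), \tag{3}$$
$$\Big(\sum_j\theta_jV_j^{p/2}\Big)^{2/p}=t+m+dK+d\ln(1-\kappa)+O\Big(\frac FK+\frac{F^3K^{3/2}}{\sqrt m}\Big). \tag{4}$$
*The implied constants depend only on $\kappa_0$.*

For $t=0$ we have $1-\kappa=1/(q-1)$, so one application gives the lower bound of Theorem 1. For Theorem 2 we apply the lemma on a doubling schedule.

Finally, the factor $q-1$ in the bound for the group-norm Perceptron is not an artifact of its analysis. We consider the update of the first stage of OBSCURE. It keeps the sum $s$ of the vectors $y_tz_t$ on which its loss was positive, and its hyperplane is proportional to $[\,\|s^j\|^{q-2}s^j\,]_j$.

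**Proposition 1.** *Let $F$ be even and $1<p\le2$. There are $(p,n)$-separable sequences on which this update, applied in the given order, makes at least $(\frac12-o(1))(q-1)n$ mistakes as $n\to\infty$.*

## 5. Conclusions and Discussion

For a fixed number of kernels, the choice of $p$ has no effect on the leading term of the optimal mistake bound, once the norm is measured by $n$. For $1<p<2$, the strong convexity constant $p-1$ enters through its logarithm, once for each free kernel weight. Even at $p=1$, one more kernel costs only $\ln n$ mistakes for large $n$. This supports the view in [15] that adding informative kernels can speed up learning, since the decrease in $n$ has only a logarithmic cost to offset.

Three limitations remain. Our bounds are informative when $n$ is large compared with $F$; when $F$ is far larger than $n$, the bound $O(n\ln F)$ is better. The lower bounds are proved for two classes. Algorithm 1 is also much more expensive than a Perceptron, and it does not predict with a single hyperplane. We do not know whether a cheap update can reach the bound of Theorem 1.

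## A. Appendix

We prove the three lemmas first, and then the theorems and the proposition.

### A.1. Proof of Lemma 1

For every real $f$,
$$e^{-|1-f|_+^2/2}+e^{-|1+f|_+^2/2}\le2e^{-1/2}. \tag{5}$$
Indeed, for $|f|\le1$ the left side equals $2e^{-1/2}e^{-f^2/2}\cosh f$, and $\cosh f\le e^{f^2/2}$. For $|f|\ge1$ it decreases in $|f|$.

Consider a round with a mistake. Let $S^+$ and $S^-$ be $S$ with the new example added, labeled $y_t$ and $\hat y_t$ respectively. Put $z=\phi_t(y_t)-\phi_t(\hat y_t)$. Fix $\theta$, let $w_\theta$ attain $J_S(\theta)$, and put $f=w_\theta\cdot z$.

The vector $w_\theta$ is the $\|\cdot\|_\theta$-projection of the origin on a closed convex set. Hence every $w$ separating $S$ satisfies
$$\|w\|_\theta^2\ge J_S(\theta)+\|w-w_\theta\|_\theta^2 .$$
By Cauchy–Schwarz and (1),
$$|w\cdot z-f|\le\|w-w_\theta\|_\theta\Big(\sum_j\theta_j\|z^j\|^2\Big)^{1/2}\le\|w-w_\theta\|_\theta .$$
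A separator of $S^\pm$ has $\pm w\cdot z\ge1$. Therefore $J_{S^\pm}(\theta)\ge J_S(\theta)+|1\mp f|_+^2$.

Applying (5) and integrating gives $Z(S^+)+Z(S^-)\le2e^{-1/2}Z(S)$. The prediction rule ensures $Z(S^+)\le Z(S^-)$, so $Z(S^+)\le e^{-1/2}Z(S)$. Since $Z(\emptyset)=1$, after $M$ mistakes we have $Z(S)\le e^{-M/2}$. On the other hand $J_S(\theta)\le\|u\|_\theta^2$, so $Z(S)\ge e^{-\Psi_\mu(b)/2}$. ∎

### A.2. Proof of Lemma 2

For $c\ge0$ and $x>0$, let $f_c(x)=(2\pi x)^{-1/2}e^{-c^2/(2x)}$. Its Laplace transform is the classical integral
$$\int_0^\infty e^{-sx}f_c(x)\,dx=\frac{e^{-c\sqrt{2s}}}{\sqrt{2s}} . \tag{6}$$
Thus the transform of $f_{b_1}*\dots*f_{b_F}$ depends on $b$ only through $B$. Up to a constant depending on $F$, this convolution at $x>0$ equals
$$x^{F/2-1}\,\mathbb E_{\mu_0}\exp\Big(-\frac1{2x}\sum_j\frac{b_j^2}{\theta_j}\Big),$$
which is continuous in $x$. By uniqueness of the Laplace transform, its value at $x=1$ depends only on $B$. So we may take $b=(B,0,\dots,0)$.

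Under $\mu_0$, the variable $1/\theta_1$ is distributed as $1+\|g\|^2/g_0^2$, where $g_0$ is an independent standard Gaussian. Equation (6) at $s=1/2$ says that $\mathbb E\,e^{-c^2/(2g_0^2)}=e^{-c}$. Taking $c=B\|g\|$ proves the equality in (2).

For the inequality, a change of variables and Jensen's inequality give, for any $\sigma>0$,
$$G(B)=\sigma^d\,\mathbb E\,e^{-B\sigma\|g\|+(1-\sigma^2)\|g\|^2/2}\ \ge\ \sigma^d e^{-B\sigma\sqrt d+(1-\sigma^2)d/2}.$$
Choose $\sigma=1/(1+B/\sqrt d)$, so that $B\sigma\sqrt d=d(1-\sigma)$. Then $-2\ln G(B)\le2d\ln(1/\sigma)+d(1-\sigma)^2$. ∎

### A.3. Proof of Lemma 3

In each $\mathcal H_j$ choose a subspace of dimension $m+dK$ orthogonal to $u^j$ and to all earlier examples. Identify these subspaces with one Euclidean space. Every label below is opposite to the learner's prediction.

**Fillers.** Show orthonormal vectors $e_1,\dots,e_m$, each in all blocks, and let $y_1,\dots,y_m$ be their labels. Define the unit vector $e=m^{-1/2}\sum_iy_ie_i$.

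**An orthonormal system.** Complete the all-ones vector to an orthonormal basis $\mathbf 1,h_1,\dots,h_d$ of $\mathbb R^F$ for the inner product $\sum_j\theta_ja_ja'_j$. Then $h_{kj}^2\le1/\theta_j\le K$.

For each $k\le d$ take unit vectors $g_{k1},\dots,g_{kK}$ with mutual inner products $-1/(K-1)$. Choose these $d$ families orthogonal to each other and to all the $e_i$. Define the unit vectors
$$x_{ki}^j=\frac{h_{kj}}{\sqrt K}\,e+\sqrt{1-\frac{h_{kj}^2}{K}}\;g_{ki}.$$
They satisfy
$$\sum_j\theta_j\,x^j_{ki}\cdot e_l=0,\qquad \sum_j\theta_j\,x_{ki}^j\cdot x^j_{k'i'}=\delta_{kk'}\delta_{ii'}. \tag{7}$$
The first identity, and the second for $k\ne k'$, follow from the orthogonality of the basis. For $k=k'$ and $i\ne i'$, the sum is $\frac1K-(1-\frac1K)\frac1{K-1}=0$.

**Probes.** Put
$$A=\frac{K(1-\kappa)}{\kappa},\qquad \Lambda=\frac{\kappa_0}{1-\kappa_0},\qquad r=1-\frac{\Lambda}{\sqrt m}.$$
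If $C$ is large enough, $r\ge1/2$. For each $k$, start from $\nu_{k0}=0$. For $i=1,\dots,K$, show the example
$$z^j=r\,x_{ki}^j-\frac{\nu_{k,i-1}}{\sqrt m}\,e,$$
call its label $y_{ki}$, and set
$$c_{ki}=\nu_{k,i-1}+y_{ki},\qquad \nu_{ki}=\nu_{k,i-1}+\frac{y_{ki}}{A+i}.$$
Since $|\nu_{ki}|\le K/A\le\Lambda$, we have $\|z^j\|\le1$ and $c_{ki}=O(1)$.

Induction on $i$ gives $\sum_{l\le i}c_{kl}=(A+i)\nu_{ki}$. Expanding the squares gives
$$c_{ki}^2-(A+i)\nu_{ki}^2+(A+i-1)\nu_{k,i-1}^2=1-\frac1{A+i}.$$
Sum over $i$ and use $A+K=K/\kappa$. Whatever the labels are,
$$\sum_ic_{ki}^2-\frac\kappa K\Big(\sum_ic_{ki}\Big)^2=K-\sum_{i=1}^K\frac1{A+i}=K+\ln(1-\kappa)+O(1/K). \tag{8}$$

**The separator.** Define
$$u'^j=u^j+\theta_j\big(\sqrt m\,e+v^j\big),\qquad v^j=\frac1r\sum_{k,i}c_{ki}\,x_{ki}^j .$$
The scores of the earlier examples are unchanged. By (7), filler $i$ has score $y_i$, and probe $(k,i)$ has score $c_{ki}-\nu_{k,i-1}=y_{ki}$. Hence $u'$ separates all the examples.

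**Its norm.** Put $N=t+m$, $\zeta_j=v^j\cdot e$ and $\rho_j=\|v^j\|^2$. Then
$$V_j=N+\delta_j,\qquad \delta_j=2\sqrt m\,\zeta_j+\rho_j .$$
By (7) and the orthonormality of the $h_k$,
$$\sum_j\theta_j\zeta_j=0,\qquad \sum_j\theta_j\zeta_j^2=\frac1{r^2K}\sum_k\Big(\sum_ic_{ki}\Big)^2,\qquad \sum_j\theta_j\rho_j=\frac1{r^2}\sum_{k,i}c_{ki}^2. \tag{9}$$
Let $D=F^2K$, so that $D\le m/C$. The last sum in (9) is $O(FK)$, and $\theta_j\ge1/(2F)$. Hence $\zeta_j^2\le\rho_j=O(D)$ and $\delta_j=O(\sqrt{mD})$, which proves (3).

For $C$ large enough, $|\delta_j|\le N/2$. Taylor's formula, uniformly in $p\in[1,2]$, shows that the left side of (4) equals
$$N+\sum_j\theta_j\delta_j-\frac{2-p}{4N}\Big[\sum_j\theta_j\delta_j^2-\Big(\sum_j\theta_j\delta_j\Big)^2\Big]+O\Big(\frac{\max_j|\delta_j|^3}{N^2}\Big).$$
Here $\sum_j\theta_j\delta_j=\sum_j\theta_j\rho_j=O(D)$, and the bracket is $4m\sum_j\theta_j\zeta_j^2+O(\sqrt m\,D^{3/2})$. So the expression is
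$$N+\sum_j\theta_j\rho_j-\kappa\sum_j\theta_j\zeta_j^2+O\big(D^{3/2}/\sqrt m\big).$$
Substituting (9) and (8), and using $r^{-2}=1+O(1/\sqrt m)$, gives (4). ∎

### A.4. Proof of Theorem 1

In this proof, constants may depend on $F$ and $p$.

**Lower bound.** For a large integer $T$, apply Lemma 3 with $t=0$, uniform $\theta$, $K=\lceil T^{1/5}\rceil$, $m=T-dK$ and $\kappa=\kappa_0=2-p$. This forces $T$ mistakes. For uniform $\theta$, the left side of (4) is $F^{2/q}\|u'\|_{2,p}^2$. Hence
$$F^{2/q}\|u'\|_{2,p}^2\le T-d\ln(q-1)+O(T^{-1/5}).$$
This is at most $n$ when $T=\lfloor n+d\ln(q-1)-Cn^{-1/5}\rfloor$ and $C$ is large enough.

**Upper bound.** On $E=\{\xi\in\mathbb R^F:\sum_j\xi_j=0\}$ use the norm $|\xi|^2=\frac1F\sum_j\xi_j^2$, and write $\theta_j=(1+\xi_j)/F$. Let $\gamma$ be the Gaussian measure on $E$ with density proportional to
$$\exp\Big(-\frac{n|\xi|^2}{2(q-2)}\Big).$$
Let $\mu_1$ be $\gamma$ conditioned on $\theta\in\Delta$, and let $\mu_2$ be uniform on $\Delta$. We use the prior $\mu=(1-\frac1n)\mu_1+\frac1n\mu_2$.

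By Lemma 1 and the monotonicity of $\Psi_\mu$, it suffices to bound $\Psi_\mu(b)$ when $F^{2/q}\|b\|_p^2=n$. Write $b_j=B(1+\beta_j)/F$ with $\beta\in E$. Then
$$\frac n{B^2}=\Big(\frac1F\sum_j(1+\beta_j)^p\Big)^{2/p}=1+(p-1)|\beta|^2+O(|\beta|^3). \tag{10}$$
Since $x^p$ is strongly convex on $[0,F]$, we also have $n/B^2\ge1+c|\beta|^2$ for some $c>0$ and all admissible $\beta$. Put $\varepsilon=n^{-2/5}$.

*Case $|\beta|>\varepsilon$.* Here $B^2\le n-\Omega(n^{1/5})$. The set $(1-\frac1n)\frac bB+\frac1n\Delta$ has $\mu_2$-measure $n^{-d}$. On this set,
$$\sum_jb_j^2/\theta_j\le B^2/(1-1/n)\le B^2+2 .$$
So $\Psi_\mu(b)\le B^2+2+2F\ln n$, which is less than $n$ for large $n$.

*Case $|\beta|\le\varepsilon$.* For large $n$, the ball $|\xi|\le2\varepsilon$ lies inside the simplex, and on it $\mu\ge(1-\frac1n)\gamma$. On this ball, by (10),
$$\sum_j\frac{b_j^2}{\theta_j}=B^2+\frac{B^2}F\sum_j\frac{(\beta_j-\xi_j)^2}{1+\xi_j}=n-n(p-1)|\beta|^2+n|\beta-\xi|^2+O(n\varepsilon^3).$$
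A Gaussian integral, together with $1/(q-1)=p-1$, gives
$$\int_E e^{-n|\beta-\xi|^2/2}\,d\gamma(\xi)=(q-1)^{-d/2}\,e^{-n(p-1)|\beta|^2/2}.$$
The region $|\xi|>2\varepsilon$ contributes at most $e^{-n\varepsilon^2/2}$. This is a fraction $O(e^{-(2-p)n^{1/5}/2})$ of the integral. Combining the two displays, the terms in $|\beta|^2$ cancel. Since $n\varepsilon^3=n^{-1/5}$, we obtain
$$\Psi_\mu(b)\le n+d\ln(q-1)+O(n^{-1/5}).\qquad∎$$

### A.5. Proof of Theorem 2

**Upper bound.** Again we may assume $F^{2/q}\|b\|_p^2=n$, so $B=\sum_jb_j\le\sqrt n$. By (2), the prior $\mu_0$ gives at most $n+d\ln n+3d$ mistakes, and at most $n+3d$ if $n\le d$. It remains to obtain $n+d\ln(q-1)+9d$ when $p>1$ and $n\ge d$.

Let $a=b/B$ and $v=F^{-1/2}\mathbf 1$, and take square roots of vectors coordinatewise. With $\lambda=n/(3q)$, define
$$d\mu=\frac1{Z_\lambda}e^{-\lambda\|\sqrt\theta-v\|^2/2}\,d\mu_0 ,$$
where $Z_\lambda$ is the normalizer. Put
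$$W=\sum_j\frac{a_j^2}{\theta_j}-1=\sum_j\frac{(a_j-\theta_j)^2}{\theta_j}\ \ge\ \|\sqrt\theta-\sqrt a\|^2 .$$
By Lemma 2, $\mathbb E_{\mu_0}e^{-x^2W/2}=G(x)$ for all $x\ge0$. Let $Q$ have density $e^{-B^2W/2}/G(B)$ with respect to $\mu_0$. Jensen's inequality gives
$$\Psi_\mu(b)\le B^2-2\ln G(B)+\lambda\,\mathbb E_Q\|\sqrt\theta-v\|^2+2\ln Z_\lambda . \tag{11}$$

*The expectation in (11).* The function
$$B^dG(B)=(2\pi)^{-d/2}\int_{\mathbb R^d} e^{-\|x\|-\|x\|^2/(2B^2)}dx$$
is increasing in $B$. Therefore $\mathbb E_Q[B^2W]=-BG'(B)/G(B)\le d$.

Let $h=\|\sqrt a-v\|$, so $h^2\le2$. By Jensen's inequality and the standard bound $\sum_ja_j\ln(Fa_j)\ge h^2$,
$$\frac n{B^2}=\Big(\sum_ja_j(Fa_j)^{p-1}\Big)^{2/p}\ge e^{2h^2/q}.$$
Since $1-e^{-x}\ge x/3$ on $[0,2]$, it follows that $n-B^2\ge2\lambda h^2$. If $B^2\ge n/2$, then
$$\lambda\,\mathbb E_Q\|\sqrt\theta-v\|^2\le2\lambda h^2+2\lambda d/B^2\le n-B^2+d .$$
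If $B^2<n/2$, the left side is at most $2\lambda\le n/3\le n-B^2$, so the final bound holds again.

*The normalizer.* Under $\mu_0$, the vector $\sqrt\theta$ is uniform on the positive part of the unit sphere. The cone joining the origin to its points within distance $x$ of $v$ lies in a cylinder of height 1 and radius $x$. The volumes $\omega_k$ of the unit balls satisfy $\omega_F\ge2\omega_d/F$, as one sees by inscribing a double cone. Hence
$$\mu_0\big(\|\sqrt\theta-v\|\le x\big)\le2^Fx^d\omega_d/\omega_F\le(4x)^d .$$
Let $\tau$ be an independent standard exponential variable. Since $\mathbb E\,\tau^{d/2}\le\sqrt{d!}\le d^{d/2}$,
$$Z_\lambda=\Pr\big(\|\sqrt\theta-v\|^2\le2\tau/\lambda\big)\le(32d/\lambda)^{d/2}.$$

For $n\ge d$, (2) gives $-2\ln G(B)\le d\ln(4n/d)+d$. Substituting the three estimates in (11), and using $q\le2(q-1)$,
$$\Psi_\mu(b)\le n+2d+d\ln(384\,q)\le n+d\ln(q-1)+9d .$$

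**Lower bound.** All constants here are absolute. Let
$$t_0=\big\lceil C_0\max\{F^9,\ F^3n/q\}\big\rceil,$$
with $C_0$ large. If $n<16t_0$, then $\min\{q,n\}\le32C_0F^9$, and $\lfloor n\rfloor$ fillers prove the claim. So assume $n\ge16t_0$.

Start with $t_0$ fillers and uniform weights $\theta^{(0)}$. Then play phases $i=0,1,\dots$, keeping a separator with $\|u^j\|=\theta_j^{(i)}\sqrt{t_i}$. Phase $i$ applies Lemma 3 *with exponent 1*, and with
$$m_i=\lceil t_i\rceil,\qquad K_i=\lceil2F\,2^{i/5}\rceil,\qquad \kappa_0=2/3 .$$
Thus $t_{i+1}=\|u'\|_{2,1}^2$ is the left side of (4), and $\theta_j^{(i+1)}=\theta_j^{(i)}\sqrt{V_j/t_{i+1}}$. With $\varepsilon_i=F\sqrt{K_i/t_i}$, (3) gives
$$t_{i+1}=2t_i\,(1+O(\varepsilon_i)),\qquad \theta_j^{(i+1)}=\theta_j^{(i)}(1+O(\varepsilon_i)).$$

As long as $t_i\ge1.9^it_0$, the $\varepsilon_i$ are dominated by a geometric series with sum $O(F^{3/2}/\sqrt{t_0})$. For $C_0$ large enough, induction on $i$ therefore shows that the hypotheses of Lemma 3 hold in every phase, and that
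$$1.9\,t_i\le t_{i+1}\le2.1\,t_i,\qquad t_i\le2^{i+1}t_0,\qquad |F\theta_j^{(i)}-1|=O\big(F^{3/2}/\sqrt{t_0}\big). \tag{12}$$

The error terms in (4) are also dominated by geometric series, because $2^{3/5}<1.9$. Their total is $O(1+F^{9/2}/\sqrt{t_0})=O(1)$. In every phase $1-\kappa\le1/2$. So after $I$ phases the number of mistakes is at least
$$t_I+dI\ln2-O(1).$$

Stop at the first $I$ with $t_I\ge n/8$. By (12), $t_I\le n/2$ and $2^I\ge n/(16t_0)$. Add fillers until $\|u\|_{2,1}^2\in(n-2,n-1]$. The weights $\theta=\theta^{(I)}$ do not change. By Taylor's formula, (12) and $p-1\le2/q$,
$$\frac{F^{2/q}\|u\|_{2,p}^2}{\|u\|_{2,1}^2}=\Big(\frac1F\sum_j(F\theta_j)^p\Big)^{2/p}=1+O\Big(\frac{F^3}{q\,t_0}\Big)\le1+\frac1n ,$$
where the last step holds for $C_0$ large enough. The sequence is therefore $(p,n)$-separable. The number of mistakes is at least
$$n+d\ln\frac n{16t_0}-O(1)\ \ge\ n+d\ln\min\{q,n\}-O(F\ln F).\qquad∎$$

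### A.6. Proof of Proposition 1

Let $n>4$, $\gamma=n^{-1/2}$ and $a=1-\gamma$. We use one dimension in each block, and all labels are $+1$. Write $(z_1,z_2)$ for the example equal to $z_1$ in half of the blocks and to $z_2$ in the others.

Show $(\gamma+a/2,\gamma-a/2)$ first. Then alternate between $(\gamma-a,\gamma+a)$ and $(\gamma+a,\gamma-a)$. The hyperplane with all $u^j=1/(F\gamma)$ has score 1 on each example, and $F^{2/q}\|u\|_{2,p}^2=n$.

The first example causes an update. Suppose the first $t\ge1$ examples have all caused updates. Up to exchanging the two coordinates, the sum is $s=(t\gamma+a/2,\ t\gamma-a/2)$ and the next example is $(-(1-2\gamma),\,1)$. Its score has the sign of
$$\operatorname{sgn}(s_2)|s_2|^{q-1}-(1-2\gamma)s_1^{q-1}.$$
This is negative if $s_2\le0$. Otherwise we use $\ln(s_1/s_2)\ge a/(t\gamma)$ and $-\ln(1-2\gamma)\le2\gamma/(1-2\gamma)$. The score is then negative whenever
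$$t<\tfrac12(q-1)(1-\gamma)(1-2\gamma)\,n .$$
Each such round is a mistake and causes an update, which proves the claim. ∎
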